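# A Short Proof of Finite Termination for Computing the ℓ₁ Estimator from Huber's M-Estimator

Claude

*Autonomous unpublished manuscript*

**Abstract**

Pınar showed that a variant of the Madsen-Nielsen algorithm computes a linear ℓ₁ estimator from Huber M-estimators in finitely many iterations, in exact arithmetic and with no rank, uniqueness or nondegeneracy assumption. We give a short elementary proof. It rests on the fact that the point tested by the algorithm is a least squares fit to the observations with small residuals, and it needs no information about the solution sets of the two problems. It also bounds the number of outer iterations explicitly. We take the stopping test to include the vanishing of the small residuals, as the text accompanying the original algorithm requires.

*Keywords:* Linear regression, ℓ₁ estimator, Huber's M-estimator, finite termination, least squares.

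## 1 Introduction

Let $A\in\mathbb R^{n\times m}$ and $b\in\mathbb R^m$ be the data of a linear model with residual vector
$$r(x)=A^Tx-b,\qquad x\in\mathbb R^n .$$
An ℓ₁ estimator is a solution of

[L1]
$$\text{minimize}\quad G(x)\equiv\|r(x)\|_1 .$$

Given $\gamma>0$, an M-estimator in the sense of Huber [5] is a minimizer of the smooth approximation
$$G_\gamma(x)=\sum_{i=1}^m\phi(r_i(x),\gamma),\qquad
\phi(t,\gamma)=\begin{cases}t^2/(2\gamma)&\text{if }|t|\le\gamma,\\ |t|-\gamma/2&\text{if }|t|>\gamma.\end{cases}$$

Several algorithms solve [L1] by decreasing $\gamma$. Clark and Osborne [3] follow the path of M-estimators, assuming uniqueness and nondegeneracy. Madsen and Nielsen [8] take larger steps and return to the path by a Newton method [7]. Li and Swetits [6] give a recursive variant that is finite when $A$ has full rank. Pınar [10] combined the first two approaches and proved that the resulting algorithm is finite without any of these assumptions [10, Theorem 6]. Related ideas have since been used in quantile regression; see [11].

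The proof in [10] starts from the behavior of the whole set of M-estimators as $\gamma\to0$. Quadratic programming duality and a theorem of Madsen, Nielsen and Pınar [9] give a sign vector that is constant for small $\gamma$. Next, the family of all extended sign vectors of M-estimators is shown to be constant for small $\gamma$. A passage to the limit along a path of M-estimators then shows that the small residuals extrapolate to zero. Only at this point can the iterations be counted.

Our purpose is to show that this theory can be dispensed with. We replace it by one inequality, Lemma 1 below: the extrapolated small residuals have norm at most $\gamma\sqrt m$, and this norm can take only finitely many values. Two ingredients come from [10]. The system for the search direction is recognized there as a system of normal equations, in order to show that it is solvable. The growth of the active set, our Lemma 2, is proved there for small $\gamma$. Both are proved again here.

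Section 2 fixes the notation, Section 3 states the algorithm, and Section 4 contains the proof. Section 5 has two supplements: a bound for integer data, and a direct proof that the Newton subroutine is finite under a uniform angle condition on its descent directions. Arithmetic is exact throughout, and $\|\cdot\|$ is the Euclidean norm.

## 2 Properties

### 2.1 The ℓ₁ Estimator

A point $z$ solves [L1] whenever some $y\in\mathbb R^m$ satisfies
$$Ay=0,\qquad \|y\|_\infty\le1,\qquad y^Tr(z)=G(z).\tag{1}$$
Indeed, $G(z)=y^Tr(z)=y^Tr(u)\le G(u)$ for every $u$.

### 2.2 The Huber M-Estimator

The *γ-active set* at $x$ consists of the indices $i$ with $|r_i(x)|\le\gamma$. The *extended sign vector* $s=s_\gamma(x)$ has $s_i=0$ for active $i$ and $s_i=\operatorname{sign}r_i(x)$ otherwise. Put $W=W_s=\operatorname{diag}(1-s_i^2)$ and
$$y_\gamma(x)=\frac1\gamma Wr(x)+s.$$
The $i$th entry of $y_\gamma(x)$ is the point of $[-1,1]$ nearest to $r_i(x)/\gamma$. The function $G_\gamma$ is convex with gradient $Ay_\gamma(x)$. Hence
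$$x\text{ minimizes }G_\gamma\iff Ay_\gamma(x)=0.\tag{2}$$

## 3 The Extended Madsen-Nielsen Algorithm

The algorithm of [10, Section 6] is as follows. MN denotes a subroutine that returns a minimizer of $G_\gamma$.

> choose $\beta\in(0,1)$ and $\gamma=\gamma_1>0$; compute a minimizer $x$ of $G_\gamma$ (call MN)
>
> **repeat**
>
> - set $s=s_\gamma(x)$ and $W=W_s$
> - find any solution $h$ of $AWA^Th=As$, and set $z=x+\gamma h$
> - **if** $Wr(z)\ne0$, make a *reduction step*:
>   - replace $x$ by a minimizer of $G_{\beta\gamma}$ (call MN from $x+(1-\beta)\gamma h$)
>   - $\gamma\leftarrow\beta\gamma$
> - **else if** $s_ir_i(z)\ge0$ for all $i$, **stop** with $z$
> - **else** make a *kink step*:
>   - find the least $\delta>0$ such that $s_ir_i(x+\delta h)=\gamma-\delta$ for some $i$ with $s_i\neq0$
>   - $x\leftarrow x+\delta h$ and $\gamma\leftarrow\gamma-\delta$

When $x$ minimizes $G_\gamma$, a solution $h$ exists. By (2), $As=-AWr(x)/\gamma$ lies in the range of $AW$, which is also the range of $AWA^T$.

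In two places we follow the text of [10] rather than its abbreviated display. First, $\delta$ is the smallest *positive* one of the numbers $\delta_i^\pm$ listed there, as in its Example 2. Second, stopping requires $Wr(z)=0$ as well as the sign condition, as explained at the start of its Section 6. The sign condition alone would not do. For $A=(1,1,1)$, $b=(0,0,3)^T$ and $\gamma=3$ it accepts $z=1$, although $G(1)>G(0)$.

For MN, Pınar uses the modified Newton method of Chen and Pınar [2]. They prove that it stops at a minimizer of $G_\gamma$ after finitely many steps, with no assumption on $A$ or $b$. The next section uses nothing about MN except that it returns a minimizer.

## 4 Finite Convergence

For each of the $2^m$ diagonal matrices $W$ with entries in $\{0,1\}$, let
$$\rho(W)=\min_u\|Wr(u)\|.$$
Let $\rho>0$ be the least nonzero value among these numbers, with $\rho=\infty$ if they all vanish. In both lemmas, $x$ minimizes $G_\gamma$, and $s,W,h,z$ are as in the algorithm.

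**Lemma 1** *If $Wr(z)\neq0$, then $\gamma\sqrt m\ge\rho$.*

*Proof:* By the choice of $h$ and (2),
$$AWr(z)=AWr(x)+\gamma As=\gamma Ay_\gamma(x)=0 .$$
These are the normal equations for minimizing $\|Wr(u)\|$, so $\|Wr(z)\|=\rho(W)$. If this number is nonzero, then
$$\rho\le\rho(W)\le\|Wr(x)\|\le\gamma\sqrt m.\qquad\square$$

**Lemma 2** *In a kink step, $\delta$ exists and $0<\delta<\gamma$. The point $x'=x+\delta h$ minimizes $G_{\gamma'}$, where $\gamma'=\gamma-\delta$, and the active set grows strictly.*

*Proof:* For $s_i\ne0$, consider the affine function $f_i(\alpha)=s_ir_i(x+\alpha h)-(\gamma-\alpha)$. All $f_i(0)$ are positive, and some $f_i(\gamma)=s_ir_i(z)$ is negative. So the first positive root $\delta$ of these functions lies in $(0,\gamma)$, and
$$s_ir_i(x')\ge\gamma'\quad\text{whenever }s_i\ne0,$$
with equality for some index $j$. For $s_i=0$ we have $r_i(z)=0$. Hence $r_i(x')=(1-\delta/\gamma)r_i(x)$, that is,
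$$r_i(x')/\gamma'=r_i(x)/\gamma\quad\text{whenever }s_i=0 .$$
The two displays give $y_{\gamma'}(x')=y_\gamma(x)$, so $x'$ minimizes $G_{\gamma'}$ by (2). They also show that active indices stay active and that $j$ joins them. □

**Theorem 1** *Let $A$ and $b$ be arbitrary, and let $N$ be the least nonnegative integer with $\beta^N\gamma_1\sqrt m<\rho$. Whichever minimizers $x$ and solutions $h$ are chosen, the algorithm of Section 3 stops with an ℓ₁ estimator after at most $(m+1)(N+1)$ iterations.*

*Proof:* By Lemma 2, every iteration starts with $\gamma>0$ and a minimizer $x$ of $G_\gamma$, and $\gamma$ never increases. After $N$ reduction steps we have $\gamma\sqrt m<\rho$, and Lemma 1 excludes a further one. By Lemma 2, at most $m$ kink steps occur in a row. The algorithm therefore stops within $(m+1)(N+1)$ iterations.

When it stops, $Wr(z)=0$ and $s_ir_i(z)\ge0$ for all $i$. Thus $y=y_\gamma(x)$ satisfies $y^Tr(z)=s^Tr(z)=G(z)$. Since also $Ay=0$ and $\|y\|_\infty\le1$, the point $z$ solves [L1] by (1). □

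This proves Theorem 6 of [10]. The proof is unchanged if a reduction step may choose any new parameter in $(0,\beta\gamma]$.

## 5 Further Results

The results of this section are not used in the proof of Theorem 1.

### 5.1 Integer Data

Suppose that $A$ and $b$ are integral and that the entries of $A$ are at most $L\ge1$ in absolute value. Let $B$ consist of a maximal independent set of columns of $WA^T$, and let $\tilde B=[B,\,Wb]$. Since $\rho(W)$ is the distance from $Wb$ to the range of $B$,
$$\rho(W)^2=\det(\tilde B^T\tilde B)/\det(B^TB),$$
where an empty determinant equals 1. The numerator is an integer. The denominator is at most $(mL^2)^n$ by Hadamard's inequality. Hence $\rho\ge(L\sqrt m)^{-n}$, and
$$N\le 1+\frac{\max\{0,\ \log(\gamma_1\sqrt m)+n\log(L\sqrt m)\}}{\log(1/\beta)} .$$
This bounds the outer iterations and the calls to MN. It does not bound the work inside MN.

### 5.2 Computing an M-Estimator

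Like [10], we could rely on [2] for the finiteness of MN. However, a similar argument gives a short direct proof, so that the complete method can be verified without references. Proving a Newton method finite through the eventual growth of an active set is an old idea; compare [7], and Han's method for linear inequalities [1, 4].

Fix $\gamma>0$ and constants $K\ge1$ and $c\in(0,1]$. At the current point $x$, put $s=s_\gamma(x)$, $W=W_s$, $C=AWA^T$ and $g=Ay_\gamma(x)$. One iteration of MN, following the description in [10, Section 4.2], is as follows.

1. If $Ch=-\gamma g$ is solvable, take a solution $h$ whose norm is at most $K$ times that of the least norm solution. Stop with $z=x+h$ if
$$\|Wr(z)\|_\infty\le\gamma\quad\text{and}\quad s_ir_i(z)\ge\gamma\ \text{ whenever }s_i\ne0.\tag{3}$$
2. If the system is not solvable, take any $h\neq0$ with
$$-g^Th\ge c\,\|g\|\,\|h\|.\tag{4}$$
3. Move to a minimizer of $G_\gamma$ on the line $x+th$.

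The description in [10] leaves the descent direction in step 2 unspecified, and (4) is our requirement on it. The choice $h=-g$ satisfies (4).

**Theorem 2** *For arbitrary $A$, $b$ and starting point, the iteration 1–3 stops at a minimizer of $G_\gamma$ after finitely many steps.*

*Proof:* If (3) holds, the gradient at $z$ is $A(Wr(z)/\gamma+s)=g+Ch/\gamma=0$, so $z$ is a minimizer. Suppose that the iteration never stops. Then $g\ne0$ throughout, since $g=0$ gives $h=0$ and (3).

*The gradients tend to zero.* Let $C^+$ be the pseudoinverse of $C$. In step 1,
$$\|h\|\le K\gamma\|C^+\|\,\|g\|,\qquad -g^Th=\gamma g^TC^+g\ge\gamma\|g\|^2/\|C\|.\tag{5}$$
There are finitely many matrices $C$, so after decreasing $c$ we may assume (4) in every iteration. In particular $A^Th\neq0$, so the minimum in step 3 is attained. The gradient of $G_\gamma$ has Lipschitz constant $\Lambda=\|A\|^2/\gamma$. Hence each line search lowers $G_\gamma$ by at least $c^2\|g\|^2/(2\Lambda)$. As $G_\gamma\ge0$, we get $g\to0$.

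*Active indices eventually stay active.* Discard finitely many iterations, so that every sign vector $s$ that still occurs does so infinitely often. The gradients belonging to such an $s$ lie in the closed affine set $As+\operatorname{range}C$ and tend to zero. This set therefore equals $\operatorname{range}C$. So step 1 always applies, and $h\to0$ by (5).

The point $z=x+h$ solves $Cz=AWb-\gamma As$. Since $C$ and $WA^T$ have the same null space, $Wr(z)$ depends only on $s$. Letting $h\to0$ in $\|Wr(z)\|_\infty\le\gamma+\|A^Th\|_\infty$ gives $\|Wr(z)\|_\infty\le\gamma$. Thus an index that is active at $x$ is active on the whole segment from $x$ to $z$.

*A new index becomes active.* Eventually $\|A^Th\|_\infty<2\gamma$, so that $s_ir_i>-\gamma$ on this segment whenever $s_i\ne0$. For $0\le t\le1$ we then have $G_\gamma(x+th)=q(t)+p(t)$, where
$$q(t)=\frac{\|Wr(x+th)\|^2}{2\gamma}+\sum_{s_i\ne0}\Big(s_ir_i(x+th)-\frac\gamma2\Big),$$
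$$p(t)=\frac1{2\gamma}\sum_{s_i\ne0}\max\{0,\gamma-s_ir_i(x+th)\}^2 .$$
Here $q'(t)=(1-t)g^Th$. The function $p$ is convex, $p(0)=0$, and $p(1)>0$ because (3) fails. So $p'(1)>0$, and the derivative of $G_\gamma(x+th)$ is negative at $0$ and positive at $1$. The line search therefore returns some $t\in(0,1)$, at which $p'(t)=-q'(t)>0$. Hence $-\gamma<s_ir_i(x+th)<\gamma$ for some $i$ with $s_i\neq0$.

The active set thus grows strictly in every sufficiently late iteration, which is impossible. □

The same proof applies if MN defines its active set by the strict inequality $|r_i(x)|<\gamma$.

## 6 Conclusions

The finiteness of Pınar's algorithm follows from two facts. A reduction step can occur only when the active equations are inconsistent, which is impossible once $\gamma\sqrt m<\rho$. A kink step preserves the vector $y_\gamma(x)$ and enlarges the active set. Neither fact involves the rank of $A$, the choice of $h$, or the limiting behavior of the set of M-estimators.
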